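\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{On the Convergence of Simultaneous Subgradient Projections for Inconsistent Convex Feasibility Problems: A Necessary and Sufficient Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the method of simultaneous subgradient projections with steering parameters converges whether or not the problem is consistent. Consider a class of smooth convex constraints with bounded, curved level sets, invariant under rigid motions and small changes of the right-hand side. Unless the method is a gradient method on the whole class, it converges for all problems from the class if and only if each constraint function satisfies one pointwise inequality on its Hessian. When the inequality fails, there is a problem on which the iterates circle forever, however the parameters are chosen. For ellipsoids the exact threshold is condition number $8$ in dimension at least three and $7+4\sqrt3$ in the plane. For smooth strongly convex functions it is $3$.
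\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the method of simultaneous subgradient projections (SSP) for a system of convex inequalities that may have no solution. Butnariu, Censor, Gurfil and Hadar \cite{bcgh} asked how the method behaves in that situation. They observed oscillations, proposed to damp them with vanishing \textit{steering parameters}, and left the analysis of both versions open. We give a necessary and sufficient condition for convergence of the steered method. The same condition governs the original method with small relaxation parameters. We now make these statements more precise.

Let $n\geq2$, and let $f_1,\ldots,f_m:\R^n\to\R$ be convex functions such that each set $Q_i=\{x\mid f_i(x)\leq0\}$ is nonempty. The \textit{convex feasibility problem} (CFP) asks for a point of $Q=\cap_{i=1}^mQ_i$, and it is \textit{inconsistent} if $Q=\emptyset$. Given positive weights $w_i$ that sum to one, the usual substitute for a solution is a minimizer of the \textit{proximity function}
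\begin{equation}\label{eq:prox}
p(x)=\frac12\sum_{i=1}^mw_i\,d(x,Q_i)^2 .
\end{equation}
Averaging the orthogonal projections onto the sets $Q_i$ is a gradient step for $p$, and this explains why that method tolerates inconsistency. Subgradient projections are much cheaper, but their average is in general neither a gradient step nor a nonexpansive mapping. Their theory rests on the decrease of the distance to feasible points, which is unavailable when $Q=\emptyset$.

The property of a constraint function $f$ that decides the matter turns out to be
\begin{equation}\label{eq:intro}
f(x)\left(\ip{\nabla^2f(x)u}{u}-\ip{\nabla^2f(x)v}{v}\right)<\|\nabla f(x)\|^2 ,
\end{equation}
where $f(x)>0$, $u$ is the unit normal to the level set of $f$ at $x$, and $v$ is any unit tangent vector. We call (\ref{eq:intro}) the \textit{curvature condition}. It involves one constraint at a time, so it can be checked without knowing anything about $Q$.

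If the constraint functions are regular (Definition \ref{def:regular}) and satisfy (\ref{eq:intro}), then every steered sequence converges, whatever the number and the position of the sets (Theorem \ref{thm:conv}). The limit either solves the CFP or certifies that it is inconsistent. Conversely, suppose that (\ref{eq:intro}) is strictly reversed at one point and that the subgradient projection step is not a gradient field. Then finitely many congruent copies of that single constraint form a problem on which the method fails for every choice of parameters (Theorem \ref{thm:fail}). This second theorem is proved in a form that needs no smoothness. The two results combine into a classification (Theorem \ref{thm:class}). Table \ref{tab:thresholds} lists the thresholds obtained in Section \ref{sec:quad}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Constraint functions & Parameters & Always converges iff\\\hline\hline
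quadratic, $n\geq3$ & steering & $\kappa\leq8$\\\hline
quadratic, $n=2$ & steering & $\kappa\leq7+4\sqrt3$\\\hline
$C^2$ strongly convex & steering & $\kappa\leq3$\\\hline
quadratic & relaxation & $\kappa\leq2$\\\hline
\end{tabular}
\caption{Thresholds for the bound $\kappa$ on the condition numbers of the constraint functions. Each function is assumed to take a negative value.}
\label{tab:thresholds}
\end{table}

\subsection{Inconsistent problems: Earlier work and origin of the tools}

For orthogonal projections, convergence of the simultaneous method to a minimizer of (\ref{eq:prox}) goes back to Iusem and De Pierro \cite{idp} and Combettes \cite{comb}. Steered sequential projections were analyzed by Censor, De Pierro and Zaknoon \cite{cdz}, and Censor and Zaknoon \cite{cz} review the subject. Subgradient projections use the step of Polyak \cite{polyak}. Their cyclic form was studied by Censor and Lent \cite{cl} and their simultaneous form by Dos Santos \cite{ds} and Iusem and Moledo \cite{im}, always for $Q\neq\emptyset$. The results of \cite{bcgh} for $Q=\emptyset$ concern a different algorithm, and they give convergence provided that its iterates are bounded and its steps tend to zero.

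Bauschke, Wang, Wang and Xu \cite{bwwx} studied the subgradient projector as an operator and characterized its nonexpansiveness on the real line. We know of no earlier convergence theorem for SSP with $Q=\emptyset$ outside the cases covered by the theory of nonexpansive or monotone operators. Related difficulties arise for Polyak step sizes in machine learning. Orvieto, Lacoste-Julien and Loizou \cite{oll} showed that decreasing multipliers lead to a biased limit, and Orabona and D'Orazio \cite{od} found cycles for a single positive function, that is, for an empty constraint set. Convergence is recovered in \cite{oll}, and for inconsistent CFPs by Zhang, Chen, Wang and Zhang \cite{zcwz}, by changing the step size rule. Here the method is left unchanged.

Our convergence proof uses contraction of areas in place of contraction of distances. This idea comes from differential equations. Smith \cite{smith} and Li and Muldowney \cite{lm93,lm95} extended Bendixson's criterion to $\R^n$, and deduced with Pugh's closing lemma that bounded trajectories of area-contracting $C^1$ systems converge; see also Wu, Kanevskiy and Margaliot \cite{wkm}. From them we take the device of moving a surface of nearly least area along the vector field. Their theorems do not apply directly, since we have a discrete iteration with variable steps and a field that is not differentiable on the boundaries of the sets. Lemmas \ref{lem:loop}, \ref{lem:energy} and \ref{lem:return} supply the replacement, and they use no closing lemma.

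\section{Simultaneous subgradient projections with relaxation or steering parameters}

For a convex $f:\R^n\to\R$ with $Q_f:=\{x\mid f(x)\leq0\}\neq\emptyset$, put
\begin{equation}
V_f(x):=\begin{cases}\dfrac{f(x)}{\|t\|^2}\,t,&\text{if }f(x)>0,\\[2mm]0,&\text{if }f(x)\leq0,\end{cases}
\end{equation}
where $t\in\partial f(x)$ is chosen by the user. If $f(x)>0$, then $x-V_f(x)$ is the orthogonal projection of $x$ onto the half-space $\{y\mid f(x)+\ip{t}{y-x}\leq0\}$, which contains $Q_f$. Hence
\begin{equation}\label{eq:cutter}
\ip{V_f(x)}{x-z}\geq\|V_f(x)\|^2,\quad\text{for all }x\in\R^n,\ z\in Q_f,
\end{equation}
and, in particular, $\|V_f(x)\|\leq d(x,Q_f)$. We write $V_i:=V_{f_i}$ and $V:=\sum_{i=1}^mw_iV_i$.

\begin{algorithm}\label{alg:ssp} Simultaneous subgradient projections (SSP).

\textbf{Initialization}: Choose any $x^0\in\R^n$.

\textbf{Iterative step}: Given $x^k$, choose $\alpha_k\geq0$ and set
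\begin{equation}
x^{k+1}=x^k-\alpha_kV(x^k).
\end{equation}

\textbf{Parameters}: It is always required that $\sum_{k=0}^\infty\alpha_k=\infty$.
\end{algorithm}

\begin{definition}
The $\alpha_k$ are \texttt{relaxation parameters} if $\epsilon_1\leq\alpha_k\leq2-\epsilon_2$ for some $\epsilon_1,\epsilon_2>0$ and all $k$. They are \texttt{steering parameters} if $\alpha_k\to0$, and we then call $\{x^k\}_{k=0}^\infty$ a \texttt{steered sequence}.
\end{definition}

The two choices give Algorithms 2.2 and 2.4 of \cite{bcgh}. The further restrictions placed there on steering parameters will not be needed.

\section{The curvature condition: Preliminaries}

We denote by $B(z,r)$ the closed ball with center $z$ and radius $r$, by $DF$ the Jacobian of a field $F$, and by $\|x\wedge y\|$ the area of the parallelogram spanned by $x$ and $y$. For an $n\times n$ matrix $J$ define
\begin{align}
\delta(J)&:=\min\left(\ip{Je}{e}+\ip{Je'}{e'}\right),\\
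\omega(J)&:=\max\left(\ip{Je}{e'}-\ip{Je'}{e}\right)=\|J-J^T\|,
\end{align}
where $(e,e')$ runs over all orthonormal pairs. Thus $\delta(J)$ is the sum of the two smallest eigenvalues of $(J+J^T)/2$. For $J=DF$ these numbers are the least planar divergence and the greatest planar curl of $F$. The function $\delta$ is concave and positively homogeneous, and $\omega$ is a seminorm. Therefore an inequality $\omega\leq\rho\,\delta$, with $\rho\geq0$, survives positive combinations and mollification.

\begin{definition}\label{def:regular}
A convex function $f$ is \texttt{regular} if $\inf f<0$, the set $Q_f$ is bounded, $f$ is $C^2$ on an open set containing $\{f\geq0\}$, and $\ip{\nabla^2f(x)v}{v}>0$ whenever $f(x)\geq0$ and $0\neq v\perp\nabla f(x)$. It is \texttt{exact} if $V_f=\Id-P_{Q_f}$, where $P_{Q_f}$ is the orthogonal projection onto $Q_f$.
\end{definition}

Nonconstant affine functions and distance functions of closed convex sets are exact. For an exact $f$, the field $V_f$ is firmly nonexpansive and is the gradient of the convex function $d(\cdot,Q_f)^2/2$, see, e.g., \cite{bc}. Consequently,
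\begin{equation}\label{eq:exact}
\omega(DV_f)=0\leq\delta(DV_f)\quad\text{almost everywhere (a.e.).}
\end{equation}

Now let $f$ be regular and $f(x)\geq0$, so that $\nabla f(x)\neq0$. Put
\begin{equation}
u:=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad
K:=\frac{f(x)}{\|\nabla f(x)\|^2}\nabla^2f(x)=\begin{pmatrix}a&b^T\\b&C\end{pmatrix},
\end{equation}
where the blocks refer to the decomposition $\R^n=\R u\oplus u^\perp$, and let
\begin{equation}
\theta_f(x):=a-\lambda_{\min}(C).
\end{equation}

\begin{definition}
A regular function $f$ satisfies the \texttt{curvature condition} if $\theta_f(x)<1$ for all $x\notin Q_f$.
\end{definition}

This is the same as (\ref{eq:intro}). Its meaning is explained by the next lemma.

\begin{lemma}\label{lem:jac}
Let $f$ be regular. Then $V_f$ is locally Lipschitz, and outside $Q_f$ we have
\begin{equation}\label{eq:jac}
DV_f=uu^T+(\Id-2uu^T)K=\begin{pmatrix}1-a&-b^T\\b&C\end{pmatrix},
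\end{equation}
\begin{equation}\label{eq:deltaomega}
\omega(DV_f)=2\|b\|,\qquad\min\{1-\theta_f,\,2\lambda_{\min}(C)\}\leq\delta(DV_f)\leq1-\theta_f .
\end{equation}
If $f$ satisfies the curvature condition, then $\delta(DV_f)>0$ outside $Q_f$, and for every ball there is a $\rho>0$ such that $\omega(DV_f)\leq\rho\,\delta(DV_f)$ a.e.\ in that ball.
\end{lemma}

\begin{proof}
On a neighborhood of $\{f\geq0\}$ the field $V_f$ is the product of $\max\{f,0\}$ and the $C^1$ field $\nabla f/\|\nabla f\|^2$, and it vanishes on $\{f<0\}$. So it is locally Lipschitz, and differentiation gives (\ref{eq:jac}). The symmetric part of the matrix (\ref{eq:jac}) is block diagonal, with blocks $1-a$ and $C$. This gives (\ref{eq:deltaomega}).

Assume the curvature condition, and consider the compact set on which a closed ball meets $\{f\geq0\}$. There $1-\theta_f$ is continuous and positive, because $\theta_f=0$ where $f=0$. By regularity, $\lambda_{\min}(C)\geq c'f$ and $\|b\|\leq c''f$ on this set, for some positive constants $c',c''$. Hence, outside $Q_f$, $\delta(DV_f)$ is bounded below, and $\omega(DV_f)$ above, by positive multiples of $f$. Both vanish in the interior of $Q_f$, and the boundary of $Q_f$ has measure zero.
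\end{proof}

\section{The curvature condition: Convergence analysis}

Our convergence theorem allows regular and exact constraints to be mixed. Let $\{1,\ldots,m\}=I_1\cup I_2$ be a partition with $I_1\neq\emptyset$.

\begin{theorem}\label{thm:conv}
Assume that

(i) for $i\in I_1$, the function $f_i$ is regular and satisfies the curvature condition;

(ii) for $i\in I_2$, the function $f_i$ is exact, and $\sum_{i\in I_2}w_id(\cdot,Q_i)^2$ has a minimizer.

\noindent Then there is an $\bar\alpha>0$, depending only on the functions and the weights, such that every sequence generated by Algorithm \ref{alg:ssp} with $\limsup_k\alpha_k<\bar\alpha$ converges to a zero of $V$ and satisfies $\sum_k\alpha_k\|V(x^k)\|^2<\infty$. In particular, every steered sequence converges.
\end{theorem}

The minimizer in (ii) exists if $I_2$ is empty, if all $f_i$ with $i\in I_2$ are affine, or if one of their sets is bounded. We divide the proof into lemmas. The first bounds the circulation of one field along a loop by the component of another field normal to the loop.

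\begin{lemma}\label{lem:loop}
Let $\Omega$ be an open ball, and let $U,W:\Omega\to\R^n$ be Lipschitz fields with $\omega(DU)\leq\delta(DW)$ a.e. Then every closed polygon $\gamma$ in $\Omega$, parametrized by arc length, satisfies
\begin{equation}\label{eq:loop}
\left|\oint\ip{U(\gamma)}{\gamma'}\,ds\right|\leq\oint\|W(\gamma)\wedge\gamma'\|\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $B\subset\Omega$ be a closed ball containing $\gamma$. Mollification preserves the hypothesis near $B$ and converges uniformly on $B$, so we may assume that $U$ and $W$ are smooth near $B$.

Call a Lipschitz map $\phi$ from the closed unit disc into $\R^n$ a \textit{spanning surface} if its restriction to the unit circle runs through $\gamma$ at constant speed. Its area is $\int dA$, where $dA=\|\partial_1\phi\wedge\partial_2\phi\|\,d\xi_1d\xi_2$. Let $A_0$ be the infimum of these areas. For $0<t<1$, choose a spanning surface $\phi$ of area at most $A_0+t^2$. Composition with the nonexpansive projection onto $B$ does not increase area, so we may take $\phi$ with values in $B$.

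Consider the map $\phi-tW(\phi)$. At a point where $D\phi$ has rank two, let $e,e'$ be an orthonormal basis of its range and let $J=DW(\phi)$. The area element is multiplied by
\[
\|(e-tJe)\wedge(e'-tJe')\|\leq\tfrac12\left(\|e-tJe\|^2+\|e'-tJe'\|^2\right)\leq1-t\,\delta(J)+t^2\|J\|^2 .
\]
Where the rank is smaller, the area element remains zero. Attach to this map the collar $(s,t')\mapsto\gamma(s)-t'W(\gamma(s))$, $0\leq t'\leq t$, whose area is $t\oint\|W\wedge\gamma'\|\,ds+O(t^2)$. After reparametrization the result is again a spanning surface. Hence
\[
A_0\leq A_0-t\int\delta(DW(\phi))\,dA+t\oint\|W\wedge\gamma'\|\,ds+O(t^2),
\]
with a constant in $O(t^2)$ that does not depend on $\phi$. By Stokes' formula, which is valid for Lipschitz maps,
\begin{align*}
\left|\oint\ip{U}{\gamma'}\,ds\right|
&=\left|\int\left(\ip{DU(\phi)\partial_1\phi}{\partial_2\phi}-\ip{DU(\phi)\partial_2\phi}{\partial_1\phi}\right)d\xi_1d\xi_2\right|\\
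&\leq\int\omega(DU(\phi))\,dA\leq\int\delta(DW(\phi))\,dA\\
&\leq\oint\|W\wedge\gamma'\|\,ds+O(t).
\end{align*}
Letting $t\to0$ gives (\ref{eq:loop}).
\end{proof}

The next lemma does not use the curvature condition.

\begin{lemma}\label{lem:bounded}
Let $f_i$ be regular for $i\in I_1$ and let assumption (ii) hold. Then there is a ball $B(z^0,r_1)$ that contains all but finitely many terms of every sequence generated by Algorithm \ref{alg:ssp} with $\limsup_k\alpha_k<1$.
\end{lemma}

\begin{proof}
Let $z^0$ be a minimizer as in (ii), so that $\sum_{i\in I_2}w_iV_i(z^0)=0$. Put $E_i=V_i$ for $i\in I_1$ and $E_i=V_i-V_i(z^0)$ for $i\in I_2$. Then $V=\sum_iw_iE_i$. For $i\in I_2$, firm nonexpansiveness gives $\ip{E_i(x)}{x-z^0}\geq\|E_i(x)\|^2$.

Regular functions are coercive, so there is an $r_0$ such that $f_i(x)>4|f_i(z^0)|$ whenever $i\in I_1$ and $\|x-z^0\|\geq r_0$. For these $i$ and $x$, convexity yields
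\[
\ip{E_i(x)}{x-z^0}\geq\frac{f_i(x)\left(f_i(x)-f_i(z^0)\right)}{\|\nabla f_i(x)\|^2}\geq\frac34\|E_i(x)\|^2>0 .
\]
Summing with the weights, we find that $V(x)\neq0$ and $\ip{V(x)}{x-z^0}\geq\frac34\|V(x)\|^2$ for $\|x-z^0\|\geq r_0$.

Discard finitely many steps so that $\alpha_k\leq1$. Whenever $\|x^k-z^0\|\geq r_0$ we obtain
\[
\|x^{k+1}-z^0\|^2\leq\|x^k-z^0\|^2-\tfrac12\alpha_k\|V(x^k)\|^2 .
\]
If the sequence never entered $B(z^0,r_0)$, it would stay in a compact shell on which $\|V\|$ is bounded away from zero, and this contradicts $\sum\alpha_k=\infty$. After entering, it remains in $B(z^0,r_1)$, where $r_1=r_0+\max_{B(z^0,r_0)}\|V\|$.
\end{proof}

Fix an open ball $\Omega\supset B(z^0,r_1)$ and a Lipschitz constant $L>0$ of $V$ on $\Omega$. Under the assumptions of Theorem \ref{thm:conv}, Lemma \ref{lem:jac} and (\ref{eq:exact}) show that $\delta(DV)\geq0$ a.e., and that for some $\rho\geq0$
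\begin{equation}\label{eq:H}
\omega(DV)\leq\rho\,\delta(DV)\quad\text{a.e.\ in }\Omega .
\end{equation}
We prove the theorem with
\begin{equation}\label{eq:alphabar}
\bar\alpha:=\min\left\{1,\frac1{L\Lambda}\right\},\qquad\Lambda:=\sqrt{1+\rho^2}.
\end{equation}
Let $\limsup_k\alpha_k<\bar\alpha$. After discarding finitely many steps, we have $x^k\in B(z^0,r_1)$ and $\alpha_kL\Lambda\leq1-\varepsilon$ for all $k$ and some $\varepsilon>0$. We may delete the steps with $\alpha_k=0$. We may also assume that $V(x^k)\neq0$ for all $k$, since otherwise the sequence is eventually constant. Let $\gamma:[0,\ell)\to\Omega$, where $\ell\leq\infty$, be the polygonal path through $x^0,x^1,\ldots$, parametrized by arc length.

\begin{lemma}\label{lem:energy}
Assume (\ref{eq:H}) and put $M=2\Lambda/\varepsilon$. For $s<t$, write $\eta=\|\gamma(s)-\gamma(t)\|$ and $v=\|V(\gamma(s))\|$. Then
\begin{equation}\label{eq:energy}
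\int_s^t\|V(\gamma)\|\leq M\eta\,(v+L\eta).
\end{equation}
Moreover, $\gamma$ is injective, $\sum_k\alpha_k\|V(x^k)\|^2<\infty$, and $V(x^k)\to0$.
\end{lemma}

\begin{proof}
On the edge from $x^k$ to $x^{k+1}$ we have $\gamma'=-V(x^k)/\|V(x^k)\|$ and
\[
\Lambda\|V(\gamma)-V(x^k)\|\leq\Lambda L\alpha_k\|V(x^k)\|\leq(1-\varepsilon)\|V(x^k)\| .
\]
In particular,
\begin{equation}\label{eq:edge}
\varepsilon\|V(x^k)\|\leq\|V(\gamma)\|\leq2\|V(x^k)\| .
\end{equation}
For any vector $y$ and unit vector $e$ we have $|\ip{y}{e}|+\rho\|y\wedge e\|\leq\Lambda\|y\|$. Taking $y=V(\gamma)-V(x^k)$ and $e=\gamma'$ gives
\begin{equation}\label{eq:angle}
-\ip{V(\gamma)}{\gamma'}-\rho\|V(\gamma)\wedge\gamma'\|\geq\varepsilon\|V(x^k)\|\geq\frac\varepsilon2\|V(\gamma)\| .
\end{equation}
Close the arc $\gamma([s,t])$ by its chord, and apply Lemma \ref{lem:loop} with $U=V$ and $W=\rho V$. It says that the integral of the left-hand side of (\ref{eq:angle}) around this loop is nonpositive. The chord has length $\eta$, and $\|V\|\leq v+L\eta$ on it, so it contributes at least $-\Lambda\eta(v+L\eta)$. This proves (\ref{eq:energy}).

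By (\ref{eq:edge}) the left-hand side of (\ref{eq:energy}) is positive, so $\eta>0$ and $\gamma$ is injective. The right-hand side is bounded, so $\int_0^\ell\|V(\gamma)\|<\infty$. By (\ref{eq:edge}) this implies $\sum\alpha_k\|V(x^k)\|^2<\infty$. If $\ell=\infty$, the integrable Lipschitz function $\|V(\gamma(\cdot))\|$ tends to zero. If $\ell=\sum\alpha_k\|V(x^k)\|<\infty$, then $\{x^k\}$ converges, and $\sum\alpha_k=\infty$ forces its limit to be a zero of $V$.
\end{proof}

The zeros of $V$ need not be isolated, so we must still exclude a slow motion back and forth among them. We do this by examining the place where an outgoing and a returning part of $\gamma$ come closest.

\begin{lemma}\label{lem:return}
Assume (\ref{eq:H}), and that $\delta(DV)\geq0$ a.e.\ in $\Omega$. Let $z$ be an accumulation point of $\{x^k\}$ such that $\delta(DV)\geq c>0$ a.e.\ near $z$. Then $x^k\to z$.
\end{lemma}

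\begin{proof}
Suppose not. Choose $r>0$ so small that $B(z,r)\subset\Omega$, that $\delta(DV)\geq c$ a.e.\ in $B(z,r)$, and that infinitely many iterates lie outside $B(z,2r)$. Put
\[
\varphi(x)=\frac{r^2-\|x-z\|^2}{2r},\qquad\varphi^+=\max\{\varphi,0\}.
\]
There are $s_0<s_1<s_2$ such that $\gamma(s_1)\notin B(z,2r)$, while $\gamma(s_0)$ and $\gamma(s_2)$ are as close to $z$ as we wish. Let $\Gamma_1=\gamma([s_0,s_1])$, $\Gamma_2=\gamma([s_1,s_2])$, and
\[
\vartheta=\min\left\{\frac{d(x,\Gamma_2)}{\varphi(x)}\;\Big|\;x\in\Gamma_1,\ \varphi(x)>0\right\}.
\]
Since $\gamma$ is injective, the compact sets $\Gamma_1\cap B(z,r)$ and $\Gamma_2$ are disjoint. So the minimum is attained and is positive. Also $\vartheta\leq\|\gamma(s_0)-\gamma(s_2)\|/\varphi(\gamma(s_0))$, so $\vartheta$ can be made arbitrarily small. We assume $\vartheta\leq1$ and derive a positive lower bound for it.

Let the minimum be attained at $\gamma(s)\in\Gamma_1$, and let $\gamma(t)$ be a point of $\Gamma_2$ nearest to $\gamma(s)$. Put $R=\varphi(\gamma(s))\leq r/2$. In the notation of Lemma \ref{lem:energy}, $\eta=\vartheta R$. The function
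\[
h=\min\{d(\cdot,\Gamma_2),\ \vartheta\varphi^+\}
\]
is $1$-Lipschitz and equals $\vartheta\varphi^+$ on $\Gamma_1$. It vanishes on $\Gamma_2$ and outside $B(z,r)$. The field $U=c\,h\nabla\varphi$ satisfies $\omega(DU)=c\|\nabla h\wedge\nabla\varphi\|\leq c$ a.e.\ in $B(z,r)$, and $DU=0$ outside that ball. Hence $\omega(DU)\leq\delta(DV)$ a.e.\ in $\Omega$.

We apply Lemma \ref{lem:loop}, with $W=V$, to the arc $\gamma([s,t])$ closed by its chord. The circulation of $U$ along $\gamma([s,s_1])$ is $c\vartheta\int\varphi^+d\varphi=-c\vartheta R^2/2$. Along $\gamma([s_1,t])$ it is zero. Along the chord, where $h\leq\eta$, its absolute value is at most $c\eta^2$. Using (\ref{eq:energy}) we get
\[
c\left(\tfrac12\vartheta R^2-\eta^2\right)\leq\oint\|V\|\leq(M+1)\,\eta\,(v+L\eta).
\]
Division by $\eta=\vartheta R$ gives $c(\frac12-\vartheta)R\leq(M+1)(v+L\vartheta R)$. So, once $\vartheta$ is below a bound depending only on $c$, $M$ and $L$,
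\[
v\geq c_1R,\qquad\text{where }c_1=\frac{c}{4(M+1)} .
\]
The arc $\gamma([s,t])$ contains $\gamma(s_1)$, so its length is at least $r\geq R$. Put $c_2=\min\{1,c_1/(2L)\}$. On the initial piece of length $c_2R$ we have $\|V\|\geq v/2$. A second use of (\ref{eq:energy}) now yields
\[
\tfrac12c_2Rv\leq M\vartheta R\,(v+L\vartheta R)\leq M\vartheta Rv\,(1+L/c_1).
\]
Cancelling $Rv$ gives a positive lower bound for $\vartheta$ that does not depend on $s_0,s_1,s_2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Lemmas \ref{lem:bounded} and \ref{lem:energy}, the series in the theorem converges, and the sequence has an accumulation point $z$ with $V(z)=0$.

\textbf{Case I}: $z\notin Q_j$ for some $j\in I_1$. Near $z$ the function $\delta(DV_j)$ is continuous and positive, and $\delta(DV)\geq w_j\delta(DV_j)$ a.e. So $x^k\to z$ by Lemma \ref{lem:return}.

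\textbf{Case II}: $z\in Q_i$ for all $i\in I_1$. Then
\[
\ip{V_i(x)-V_i(z)}{x-z}\geq\|V_i(x)-V_i(z)\|^2
\]
for all $i$ and $x$, by (\ref{eq:cutter}) if $i\in I_1$ and by firm nonexpansiveness if $i\in I_2$. Summing with the weights gives $\ip{V(x)}{x-z}\geq\|V(x)\|^2$. Since $\alpha_k\leq1$, the sequence $\|x^k-z\|$ is nonincreasing, and so it tends to zero.
\end{proof}

The limit tells the user which kind of problem was given.

\begin{corollary}\label{cor:cert}
Let $x^*$ be a limit obtained in Theorem \ref{thm:conv}. Then
\begin{equation}
\pi:=\frac12\sum_{i=1}^mw_i\|V_i(x^*)\|^2\leq\min p .
\end{equation}
Thus either $\pi=0$ and $x^*$ solves the CFP, or $\pi>0$ and the CFP is inconsistent.
\end{corollary}

\begin{proof}
Let $S_i\supseteq Q_i$ be the half-space used for the subgradient projection of $x^*$, with $S_i=\R^n$ if $x^*\in Q_i$. The convex function $\frac12\sum w_id(\cdot,S_i)^2$ does not exceed $p$. At $x^*$ its value is $\pi$ and its gradient is $V(x^*)=0$.
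\end{proof}

\section{The curvature condition: Necessity}

We now drop smoothness and consider any convex $f$ with $\inf f<0$. The field $V_f$ is locally bounded and is a.e.\ independent of the choice of subgradients, so it has derivatives in the sense of distributions.

\begin{definition}
The field $V_f$ is \texttt{area-monotone} if the distribution $\partial_e\ip{V_f}{e}+\partial_{e'}\ip{V_f}{e'}$ is nonnegative for every orthonormal pair $e,e'$. It is a \texttt{gradient field} if its distributional Jacobian is symmetric. A \texttt{copy} of $f$ is the composition of $f$ with an isometry of $\R^n$.
\end{definition}

If $f$ is regular, Lemma \ref{lem:jac} shows that $V_f$ is area-monotone exactly when $\theta_f\leq1$. It is a gradient field exactly when $\nabla f(x)$ is an eigenvector of $\nabla^2f(x)$ at every $x\notin Q_f$, as happens for radial functions.

\begin{theorem}\label{thm:fail}
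Let $f$ and $g$ be convex functions with negative infima, possibly $f=g$. Suppose that $V_f$ is not area-monotone and that $V_g$ is not a gradient field. Then there are an inconsistent CFP formed by finitely many copies of $f$ and $g$, positive weights, and a compact set $T$ with nonempty interior, with the following property. Every sequence generated by Algorithm \ref{alg:ssp} with $x^0\in T$ and $0\leq\alpha_k\leq2$ remains in $T$, satisfies $\inf_k\|V(x^k)\|>0$, and does not converge.
\end{theorem}

The parameters and the subgradients may be chosen in any way, including adaptively. For the proof, let $\mathcal K$ be the set of continuous fields $F$ that can be approximated in the following sense. For every ball and every $\varepsilon>0$ there are copies $f_1,\ldots,f_m$ of $f$ and $g$ and numbers $c_i>0$ such that $\|\sum c_iV_{f_i}-F\|\leq\varepsilon$ on the ball, for all choices of subgradients.

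The set $\mathcal K$ is closed under positive combinations, locally uniform limits, translations, and the maps $F\mapsto OF(O^T\cdot)$ with $O$ orthogonal. By taking Riemann sums, it is also closed under averaging the last operation over a compact group of orthogonal matrices. We construct members of $\mathcal K$ in three lemmas.

\begin{lemma}\label{lem:moll}
If $\zeta\geq0$ is smooth, nonzero and compactly supported, and $h$ is a copy of $f$ or $g$, then $V_h*\zeta\in\mathcal K$.
\end{lemma}

\begin{proof}
Partition the support of $\zeta$ into finitely many Borel sets of diameter less than $\Delta$. Choose a point $y_i$ in the $i$-th set, and let $c_i$ be the integral of $\zeta$ over it. Let $o_\Delta(x)$ be the diameter of the set of all possible values of $V_h$ on the open ball of radius $\Delta$ about $x$. For $x$ in a given ball,
\[
\Big\|\sum_ic_iV_h(x-y_i)-(V_h*\zeta)(x)\Big\|\leq\int\zeta(y)\,o_\Delta(x-y)\,dy\leq\max\zeta\int_{B'}o_\Delta ,
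\]
where $B'$ is a fixed larger ball. As $\Delta\to0$, the functions $o_\Delta$ are uniformly bounded on $B'$. They tend to zero wherever $h$ is differentiable and nonzero, because the subdifferential is continuous at such points. This covers almost every point, so the last integral tends to zero.
\end{proof}

\begin{lemma}\label{lem:wall}
For every sufficiently small $r>0$, the set $\mathcal K$ contains a smooth field $W(x)=\mu(\|x\|)\,x$ with $\mu=0$ on $[0,r]$ and $\mu>0$ on $[2r,\infty)$.
\end{lemma}

\begin{proof}
The set $Q_f$ has interior points and is not the whole space. Move a ball of radius $3r/2$ inside it until the ball touches the boundary, and take a supporting hyperplane at the point of contact. This gives a copy $h$ of $f$ and a unit vector $e$ with
\[
B(0,3r/2)\subseteq Q_h\subseteq\{x\mid\ip{x}{e}\leq3r/2\}.
\]
Let $W_0=V_h*\zeta$, with $\zeta$ supported in $B(0,r/4)$. Each translate of $Q_h$ involved in this convolution contains $B(0,r)$ and omits the points $te$ with $t\geq2r$. By (\ref{eq:cutter}), $W_0$ vanishes on $B(0,r)$, and $\ip{W_0(x)}{x}\geq0$ everywhere, with strict inequality at these points $te$. The average of $W_0$ over the full orthogonal group is a radial field with the stated properties.
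\end{proof}

Write $x=(y,z)\in\R^2\times\R^{n-2}$ and $y^\perp=(-y_2,y_1)$. For $n=2$ the variable $z$ is absent.

\begin{lemma}\label{lem:spiral}
The set $\mathcal K$ contains a smooth field $U$ such that
\begin{equation}\label{eq:spiral}
U(y,z)=(-\lambda y+\beta y^\perp,\ \nu z)+O(\|x\|^2)\quad\text{as }x\to0,
\end{equation}
where $\lambda>0$, $\beta>0$ and $\lambda+\nu>0$.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of Jacobians at the origin of the smooth fields in $\mathcal K$. It is closed under positive combinations and orthogonal conjugation. By Lemma \ref{lem:moll} and the hypotheses on $f$ and $g$, it contains a matrix $J$ with $\delta(J)<0$ and a nonsymmetric matrix $J'$. It also contains a symmetric matrix that is not a multiple of $\Id$, namely the Jacobian of $W$ at a point where $\mu'\neq0$. Adding a small multiple of this last matrix if necessary, we may assume that the symmetric part of $J$ is not a multiple of $\Id$.

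Conjugate $J$ so that its symmetric part is diagonal with nondecreasing entries. Then $(J_{11}+J_{22})/2$ is negative and, if $n\geq3$, it is strictly smaller than the mean of the other diagonal entries. Adding, if necessary, a small multiple of a suitable conjugate of $J'$ preserves these inequalities and makes $J_{21}\neq J_{12}$. After a reflection we have $J_{21}>J_{12}$.

Take a smooth field in $\mathcal K$ with this Jacobian, and average it over $SO(2)\times O(n-2)$. This group contains $-\Id$, so the average vanishes at the origin. Its Jacobian there commutes with the group, and therefore has the form (\ref{eq:spiral}). Here $-2\lambda=J_{11}+J_{22}$, $2\beta=J_{21}-J_{12}$, and $\nu$ is the mean of the other diagonal entries of $J$ (take $\nu=0$ if $n=2$).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
For small $r>0$, let $T\subset B(0,3r)$ be the set on which the three functions
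\[
\psi_1=r^2/4-\|y\|^2,\qquad\psi_2=\|y\|^2-4r^2,\qquad\psi_3=\|z\|^2-\|y\|^2
\]
are nonpositive. Put $F=U+NW\in\mathcal K$, where $N>0$ and $W,U$ come from Lemmas \ref{lem:wall} and \ref{lem:spiral}. Then
\begin{align*}
\ip{F}{\nabla\psi_1}&=2\lambda\|y\|^2+O(r^3)&&\text{on }T\cap\{\psi_1=0\},\\
\ip{F}{\nabla\psi_3}&=2(\lambda+\nu)\|y\|^2+O(r^3)&&\text{on }T\cap\{\psi_3=0\},\\
\ip{F}{(y^\perp,0)}&=\beta\|y\|^2+O(r^3)&&\text{on }T.
\end{align*}
The field $W$ contributes nothing to these three expressions: it vanishes on the first set, and it is orthogonal to the given vector in the other two cases. Fix $r$ so small that all three expressions are positive and that $Q_f$ contains a ball of radius $3r$. Next fix $N$ so large that $\ip{F}{\nabla\psi_2}>0$ on $T\cap\{\psi_2=0\}$, which is possible because $\mu>0$ there.

By compactness and the definition of $\mathcal K$, there are a $c>0$ and a finite combination $G=\sum_{i=1}^mc_iV_{f_i}$ such that, for all choices of subgradients,
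\begin{equation}\label{eq:trap}
\begin{aligned}
\ip{G}{\nabla\psi_j}&\geq c\quad\text{on }T\cap\{\psi_j\geq-c\},\quad j=1,2,3,\\
\ip{G}{(y^\perp,0)}&\geq c\quad\text{on }T.
\end{aligned}
\end{equation}
The field $G$ is bounded on $T$, and
\[
\psi_j(x-tG(x))\leq\psi_j(x)-t\ip{G(x)}{\nabla\psi_j(x)}+t^2\|G(x)\|^2 .
\]
Treating the cases $\psi_j(x)\geq-c$ and $\psi_j(x)<-c$ separately, we find a $t_0>0$ such that $x-tG(x)\in T$ for all $x\in T$ and $0\leq t\leq t_0$.

Add one more copy $f_{m+1}$ of $f$, whose set contains $B(0,3r)$. Choose $0<\varepsilon\leq t_0/2$ with $\varepsilon\sum c_i<1$, and put $w_i=\varepsilon c_i$ for $i\leq m$ and $w_{m+1}=1-\varepsilon\sum c_i$. For this CFP, $V=\varepsilon G$ on $T$. Hence every sequence in the theorem stays in $T$, and $\|V(x^k)\|\geq\varepsilon c/(2r)$ by (\ref{eq:trap}). Also,
\[
\ip{y^{k+1}}{(y^k)^\perp}\leq-\alpha_k\varepsilon c .
\]
So the $k$-th step turns $y^k$ clockwise by an angle of at least $\alpha_k\varepsilon c/(4r^2)$. Since $\sum\alpha_k=\infty$ and $\|y^k\|\geq r/2$, the sequence $\{y^k\}$ winds around the origin infinitely often and does not converge.

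Finally, suppose that the CFP had a solution $\bar x$. With $\alpha_k=1$, inequality (\ref{eq:cutter}) would give $\|x^{k+1}-\bar x\|^2\leq\|x^k-\bar x\|^2-\|V(x^k)\|^2$. This contradicts the lower bound on $\|V(x^k)\|$.
\end{proof}

Combining the two directions gives our main result.

\begin{theorem}\label{thm:class}
Let $\mathcal F$ be a class of regular functions on $\R^n$ that contains, together with any $f$, all copies of $f$ and the function $f+c$ for some $c>0$. Consider all CFPs with constraint functions in $\mathcal F$ and arbitrary positive weights.

(i) If every $f\in\mathcal F$ satisfies the curvature condition, then every steered sequence converges.

(ii) If $V_f$ is a gradient field for every $f\in\mathcal F$, then every steered sequence is bounded and satisfies $V(x^k)\to0$.

(iii) In all other cases, one of these CFPs has the property stated in Theorem \ref{thm:fail}.

\noindent In particular, outside case (ii), the curvature condition is necessary and sufficient for the convergence of all steered sequences.
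\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:conv}. In case (ii), inequality (\ref{eq:H}) holds with $\rho=0$, so Lemmas \ref{lem:bounded} and \ref{lem:energy} apply. In case (iii) there is a $g\in\mathcal F$ for which $V_g$ is not a gradient field, and there are $f\in\mathcal F$ and $x\notin Q_f$ with $\theta_f(x)\geq1$. For $c>0$ with $f+c\in\mathcal F$ we have
\[
\theta_{f+c}(x)=\frac{f(x)+c}{f(x)}\,\theta_f(x)>1 .
\]
So Theorem \ref{thm:fail} applies to $f+c$ and $g$.
\end{proof}

Theorem \ref{thm:fail} also shows that one kink can be enough to destroy convergence.

\begin{corollary}
Let $n\geq3$, and let $f$ be convex with $\inf f<0$. Suppose that $f=\max\{h_1,h_2\}$ near a point $\bar x$, where $h_1,h_2$ are $C^2$ and $h_1(\bar x)=h_2(\bar x)>0$. If the gradients $t_j=\nabla h_j(\bar x)$ are linearly independent and have different lengths, then the conclusion of Theorem \ref{thm:fail} holds with $g=f$. An example is $f(x)=\max\{x_1,2x_2\}$.
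\end{corollary}

\begin{proof}
Near $\bar x$, the distributional Jacobian of $V_f$ is the sum of a bounded function and a measure with continuous density on the hypersurface $\{h_1=h_2\}$. At $\bar x$ this density is a positive multiple of
\[
J=\left(\frac{t_1}{\|t_1\|^2}-\frac{t_2}{\|t_2\|^2}\right)(t_1-t_2)^T .
\]
The two factors are linearly independent. So $J$ is not symmetric, and its symmetric part has one positive eigenvalue, one negative eigenvalue and $n-2\geq1$ zero eigenvalues. Hence $\delta(J)<0$, and $V_f$ is neither a gradient field nor area-monotone.
\end{proof}

\section{Application of Algorithm \ref{alg:ssp} to linear, quadratic and strongly convex functions}\label{sec:quad}

The experiments in \cite{bcgh} use box, linear and strictly convex quadratic constraints. The first two kinds are affine inequalities, and hence exact. To treat the third kind, describe an ellipsoid by
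\begin{equation}\label{eq:ell}
f(x)=\xi(x)^{q/2}-\beta,\qquad\xi(x)=\ip{H(x-\bar x)}{x-\bar x},
\end{equation}
where $H$ is symmetric positive definite, $\beta>0$ and $q\geq1$. Such a function is regular. The value $q=2$ gives all strictly convex quadratics with negative minimum, and $q=1$ gives the norm form of the same constraint. We call the condition number of $H$ the condition number of $f$. Put
\[
\kappa_2=7+4\sqrt3,\qquad\kappa_n=8\quad\text{for }n\geq3 .
\]

\begin{theorem}\label{thm:ell}
If every constraint function is affine, or is of the form (\ref{eq:ell}) with condition number at most $\kappa_n$, then every steered sequence converges. For every $\kappa>\kappa_n$ and every $q\geq1$, there is a function (\ref{eq:ell}) with condition number $\kappa$ for which the conclusion of Theorem \ref{thm:fail} holds with $g=f$.
\end{theorem}

\begin{proof}
Outside $Q_f$, put $s=1-\beta\xi^{-q/2}$. Differentiation, together with the identity $\xi/\|H(x-\bar x)\|^2=\ip{H^{-1}u}{u}$, gives
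\begin{equation}\label{eq:Kell}
K=\frac sq\left(\ip{H^{-1}u}{u}H+(q-2)uu^T\right),\qquad\theta_f=s\,\frac{\chi(u)+q-2}{q},
\end{equation}
where
\[
\chi(u)=\ip{H^{-1}u}{u}\max_{v\perp u,\ \|v\|=1}\left(\ip{Hu}{u}-\ip{Hv}{v}\right).
\]
As $x$ varies, $s$ takes all values in $(0,1)$ and, independently, $u$ runs over all unit vectors. So the curvature condition holds if $\max\chi\leq2$, and $\theta_f>1$ somewhere if $\max\chi>2$. By (\ref{eq:Kell}), $V_f$ is a gradient field only when $H$ is a multiple of $\Id$.

Scale $H$ so that its extreme eigenvalues are $1$ and $\kappa$. Then $\kappa H^{-1}\preceq(\kappa+1)\Id-H$. With $t=\ip{Hu}{u}$ this gives
\begin{equation}\label{eq:chi}
\chi(u)\leq\frac{(\kappa+1-t)(t-1)}{\kappa}\leq\frac\kappa4 .
\end{equation}
For $n\geq3$ and $\kappa\geq2$, equality holds when $H=\operatorname{diag}(\kappa,1,\ldots,1)$, $v=e_3$, and $u$ is chosen in the span of $e_1,e_2$ so that $t=1+\kappa/2$.

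For $n=2$, put instead $t=\ip{Hv}{v}$, where $v\perp u$ is a unit vector. Then $\ip{H^{-1}u}{u}=t/\kappa$ and $\ip{Hu}{u}=\kappa+1-t$, so
\[
\chi(u)=\frac{t(\kappa+1-2t)}{\kappa}\leq\frac{(\kappa+1)^2}{8\kappa}.
\]
Equality holds at $t=(\kappa+1)/4$, which is attained if $\kappa\geq3$.

In both cases the bound is at most $2$ exactly when $\kappa\leq\kappa_n$. It remains to apply Theorems \ref{thm:conv} and \ref{thm:fail}. If all constraints are affine, then $V=\nabla p$ is firmly nonexpansive and has a zero, and convergence is classical \cite{bc}.
\end{proof}

\begin{remark}
By (\ref{eq:jac}), $V_f$ is monotone exactly when $a\leq1$ everywhere. By (\ref{eq:Kell}) and the Kantorovich inequality, this means $\kappa\leq3+2\sqrt2$. So Theorem \ref{thm:ell} covers a range of condition numbers in which $\Id-\alpha V_f$ is not nonexpansive for any $\alpha>0$.
\end{remark}

For quadratics we can also say how large the parameters may remain.

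\begin{theorem}\label{thm:relax}
Let $2\leq\kappa<8$. Suppose that every constraint function is affine, or is of the form (\ref{eq:ell}) with $q=2$ and condition number at most $\kappa$. Then Algorithm \ref{alg:ssp} converges whenever
\begin{equation}\label{eq:range}
\limsup_k\alpha_k<\begin{cases}4/\kappa,&\text{if }\kappa\leq3,\\[1mm]\dfrac{2(8-\kappa)}{\kappa(3\kappa+4)},&\text{if }\kappa>3.\end{cases}
\end{equation}
Conversely, for any $\kappa>2$ and any constant parameter $\alpha\in(4/\kappa,2]$, there are two such quadratics with condition number $\kappa$ for which the algorithm has a cycle of length two.
\end{theorem}

\begin{proof}
The purely affine case is again classical. For a quadratic, scale $H$ so that its spectrum lies in $[1,\kappa]$. By (\ref{eq:Kell}), $K=\tau H$ with
\[
0<2\tau<\ip{H^{-1}u}{u}\leq1 .
\]
Let $S$ denote the reflection $\Id-2uu^T$.

Suppose first that $\kappa>3$. From (\ref{eq:jac}), $DV_f=\frac12\Id+S(K-\frac12\Id)$, so $\|DV_f\|\leq\kappa/2$. From (\ref{eq:deltaomega}) and (\ref{eq:chi}),
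\[
\omega(DV_f)\leq(\kappa-1)\tau,\qquad\delta(DV_f)\geq\min\{1-\kappa/8,\,2\tau\}\geq2\tau(1-\kappa/8).
\]
So in (\ref{eq:alphabar}) we may take $L=\kappa/2$ and $\rho=4(\kappa-1)/(8-\kappa)$. The estimate $\Lambda\leq1+\rho$ gives (\ref{eq:range}).

Now let $\kappa\leq3$ and $\alpha=4/\kappa$. We claim that $\|\Id-\alpha DV_f\|\leq1$. The matrix
\[
-S(\Id-\alpha DV_f)=\alpha K+(2-\alpha)uu^T-\Id
\]
is symmetric and is $\succeq-\Id$. Put $c=2\tau/\kappa<1/\kappa$. The matrix is $\preceq\Id$ exactly when $(1-2/\kappa)uu^T\preceq\Id-cH$, that is, when
\begin{equation}\label{eq:schur}
(1-2/\kappa)\ip{(\Id-cH)^{-1}u}{u}\leq1 .
\end{equation}
Bound the convex function $t\mapsto1/(t-c)$ by its chord on $[1/\kappa,1]$, and use $\ip{H^{-1}u}{u}\geq\kappa c$. This gives
\[
\ip{(H^{-1}-c\,\Id)^{-1}u}{u}\leq\frac{1+1/\kappa-c-\kappa c}{(1/\kappa-c)(1-c)}=\frac{\kappa+1}{1-c}.
\]
Since $(\Id-cH)^{-1}=\Id+c(H^{-1}-c\,\Id)^{-1}$ and $c<1/\kappa$, the left-hand side of (\ref{eq:schur}) is at most
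\[
\left(1-\frac2\kappa\right)\left(1+\frac{\kappa+1}{\kappa-1}\right)=\frac{2(\kappa-2)}{\kappa-1}\leq1 .
\]
This proves the claim. For affine $f$, the map $\Id-\alpha V_f$ is nonexpansive because $\alpha\leq2$. Hence $\Id-\alpha V$ is nonexpansive, and it has a fixed point by Theorem \ref{thm:conv}. Algorithm \ref{alg:ssp} is its Krasnosel'ski\u{\i}--Mann iteration with coefficients $\lambda_k=\alpha_k/\alpha$. Eventually $\lambda_k\in[0,1]$, and $\sum\lambda_k(1-\lambda_k)=\infty$, so the iteration converges \cite[Chapter 5]{bc}.

For the converse, take $f_\pm(x)=(x_1\mp d)^2+\kappa(x_2^2+\cdots+x_n^2)-1$ with $d>1$ and equal weights. Then
\[
V(te_2)=\sigma(t)\,te_2,\qquad\sigma(t)=\frac{\kappa(d^2-1+\kappa t^2)}{2(d^2+\kappa^2t^2)} .
\]
For large $d$ we have $\alpha\sigma(0)>2$, while $\sigma(t)\to1/2$ as $t\to\infty$. So $\alpha\sigma(t)=2$ for some $t>0$, and the algorithm interchanges $te_2$ and $-te_2$.
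\end{proof}

Thus the full range of relaxation parameters is safe for quadratics exactly when $\kappa\leq2$. The ratio of the longest to the shortest axis of the ellipsoid is $\sqrt\kappa$. For $n\geq3$, steering therefore exactly doubles the admissible ratio, from $\sqrt2$ to $2\sqrt2$.

\begin{remark}
For affine and quadratic constraints with condition numbers at most $\kappa$, the limit $x^*$ is an approximate least-squares solution. Indeed, normalize $\beta=1$ and put $y=x-\bar x$. For $x\notin Q_f$ we have $d(x,Q_f)\leq(1-1/\xi)\|y\|$ and $\|V_f(x)\|=(\xi-1)/(2\|Hy\|)$. By the Kantorovich inequality, $2\|y\|\|Hy\|\leq(\kappa+1)\xi/\sqrt\kappa$. Together with Corollary \ref{cor:cert} this gives
\[
\pi\leq\min p\leq p(x^*)\leq\frac{(\kappa+1)^2}{\kappa}\,\pi .
\]
\end{remark}

When the Hessian is allowed to vary, the threshold is lower.

\begin{theorem}
Let $\mathcal F_\kappa$ be the class of $C^2$ functions $f$ with $\inf f<0$ such that $\mu\,\Id\preceq\nabla^2f\preceq\kappa\mu\,\Id$ on $\R^n$, for some $\mu>0$ depending on $f$. All steered sequences converge, for all CFPs with constraint functions in $\mathcal F_\kappa$ and all positive weights, if and only if $\kappa\leq3$.
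\end{theorem}

\begin{proof}
These functions are regular, and $f<f-\inf f\leq\|\nabla f\|^2/(2\mu)$. The expression in parentheses in (\ref{eq:intro}) is at most $(\kappa-1)\mu$. So the curvature condition holds for $\kappa\leq3$, and Theorem \ref{thm:conv} applies.

For $\kappa>3$, let $f(x)=\frac12\|x\|^2+\psi(x_1)-\varepsilon$. Here $\psi$ is a $C^2$ function that vanishes on $(-\infty,1]$ and satisfies $0\leq\psi''\leq\kappa-1$ and $\psi''(1+\varepsilon)=\kappa-1$. Then $f\in\mathcal F_\kappa$, and
\[
\theta_f((1+\varepsilon)e_1)\to\frac{\kappa-1}{2}>1\quad\text{as }\varepsilon\to0 .
\]
At $(1+\varepsilon)e_1+e_2$ the gradient is not an eigenvector of the Hessian. So, for small $\varepsilon>0$, Theorem \ref{thm:fail} applies with $g=f$.
\end{proof}

\section{Conclusions}

Steering makes simultaneous subgradient projections converge on inconsistent problems when each constraint satisfies the curvature condition. For invariant classes of regular constraints this is the exact extent of its power, apart from the classes on which the method is a gradient method. Beyond that boundary the failure is a rotation of the iterates, and no rule for choosing the parameters in Algorithm \ref{alg:ssp} from $[0,2]$ removes it.

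Several questions are not settled here. We have not estimated the number of constraints needed in Theorem \ref{thm:fail}. The largest safe constant parameter for quadratics is determined only for $\kappa\leq3$; for $3<\kappa<8$ it lies between the second bound in (\ref{eq:range}) and $4/\kappa$. We have also not treated the steered cyclic method, for which Lemma \ref{lem:return} would have to be extended to perturbed iterations.

\end{document}
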